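# A Knudsen-Number Barrier for Weighted $L^2$ PINN Losses for the BGK Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ko, Son, Cho and Lee proved that a velocity-weighted $L^2$ loss controls the error of physics-informed approximations to the BGK model. On a time interval $[0,\mathcal T]$, their argument gives a stability constant of at most $\exp(C\mathcal T/\mathrm{Kn})$. We show that the best constant is at least $\exp(c\sqrt{\mathcal T/\mathrm{Kn}})$ for every admissible weight. More precisely, we construct smooth positive approximations, uniformly close to a global Maxwellian, whose loss is $O(\exp(-c\sqrt{\mathcal T/\mathrm{Kn}}))$ and whose momentum error stays bounded below as $\mathrm{Kn}\to0$. The constant remains unbounded under any a priori modulus of continuity for the moments that is weaker than Lipschitz. The examples come from a nonlinear instability theorem for an unforced helical shear flow of the BGK model, valid on the viscous time scale and uniformly in small Mach number.

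## 1. Introduction

Kinetic models of a gas depend on the Knudsen number $\mathrm{Kn}$, and a solver is expected to work from the rarefied regime down to the fluid regime $\mathrm{Kn}\ll1$. For the Bhatnagar–Gross–Krook (BGK) model [4], physics-informed neural networks (PINNs) [19] have been applied across this range [11, 18]. Training stops at a small positive loss, so their reliability rests on an inequality that bounds the error by the loss.

Such an inequality can fail, as was shown in [22] for Hamilton–Jacobi–Bellman equations. Ko, Son, Cho and Lee [13] showed that it fails for the standard $L^2$ loss of the BGK model, and restored it with a velocity weight. Their estimate holds on a class $\mathcal X_M$ of distributions with bounded moments, and its constant involves no bound on spatial derivatives. It is proved for fixed $\mathrm{Kn}$, and the proof gives a constant of size $\exp(C\mathcal T/\mathrm{Kn})$. Their experiments show no comparable deterioration as $\mathrm{Kn}$ decreases from $1$ to $0.01$. This suggests a question:

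> **Is there a weight for which the loss controls the error on $\mathcal X_M$ with a constant that is bounded, or at least polynomial, in $1/\mathrm{Kn}$?**

Error bounds adapted to small Knudsen numbers are known for asymptotic-preserving losses for linear transport [1, 3]. For the nonlinear BGK model, the surrogate bounds of [7] are expressed through a residual stability constant of this kind, and their uniformity in the fluid limit depends on it. We know of no earlier lower bound on its growth.

We answer the question in the negative. The counterexamples of [13] hide energy at high velocities, where a weight can detect it. Ours use a hydrodynamic instability, on which the weight has no effect. A shear wave of amplitude $a$ and wave number $\lambda$ survives viscosity until time $\mathcal T$ if $\lambda^2\mathrm{Kn}\,\mathcal T\lesssim1$. During that time it amplifies suitable perturbations by $\exp(ca\lambda\mathcal T)$.

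The link between hydrodynamic stability and error constants is familiar in computational fluid dynamics [12], and the instability of sinusoidal shear flow is classical [8, 17]. For kinetic equations, shear instabilities have been studied by hydrodynamic mode analysis and by computation [14, 16, 21], and Bénard convection has been treated rigorously [2]. To pass from linear to nonlinear instability we use Grenier's high-order approximate solutions [9]. In [5, 9] the perturbation is polynomially small in the viscosity and grows for a logarithmic time. We need an exponentially small perturbation, so we must follow it while the base flow decays; see [15] for evolving shear flows of the incompressible Navier–Stokes equations. We also borrow the removal of acoustic oscillations by correctors [20] and the control of high norms by a low norm [10].

Two further devices make the kinetic problem tractable. A screw symmetry provides an exact base flow with uniform density and temperature. Perturbations are then measured by the Hessian of the entropy at the solution itself, which avoids the large-velocity terms produced by a Maxwellian weight [6].

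Our results are the following.

- We prove nonlinear instability of the helical flow for the BGK model, and determine the amplification exponent of our perturbation up to a constant factor (Theorem 3).
- We construct approximations in $\mathcal X_M$ with loss $O(\exp(-c\sqrt{\mathcal T/\mathrm{Kn}}))$ and error bounded below. The residual can be placed entirely in the initial condition or entirely in the equation (Propositions 4 and 5).
- We deduce lower bounds for the stability constant, both on $\mathcal X_M$ and under any modulus of continuity weaker than Lipschitz (Corollaries 6 and 7).

## 2. Preliminaries

### 2.1. The BGK Model

On the periodic unit cube, with $v\in\mathbb R^3$, the model reads
$$Df=\frac1{\mathrm{Kn}}(\mathcal M[f]-f),\qquad D=\partial_t+v\cdot\nabla_x. \tag{2.1}$$
We write $m_h=\int(1,v,|v|^2)h\,dv\in\mathbb R^5$ and $j_h=\int vh\,dv$. The Maxwellian with moments $m$ is denoted by $\mathcal M(m)$, so that $\mathcal M[f]=\mathcal M(m_f)$. Differentiating $m_{\mathcal M(m)}=m$ shows that $\mathcal M'(m)y$ has moments $y$, and that all higher derivatives of $\mathcal M$ have zero moments.

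Let $\mu=(2\pi)^{-3/2}e^{-|v|^2/2}$ and $G=e^{-|v|^2/3}$. Fix a small closed ball $\mathcal B$ around $m_\mu=(1,0,3)$ on which
$$\mathcal M(m)\ge ce^{-0.55|v|^2},\qquad |\mathcal M^{(l)}(m)|\le C_le^{-0.45|v|^2}\quad(l\ge0). \tag{2.2}$$

### 2.2. The Weighted PINN Loss

The space $\mathcal X_M$ of [13] consists of the nonnegative functions that are $C^1$ in $(t,x)$ with values in $L^1((1+|v|^2)dv)\cap L^2_v$ and obey a list $M$ of uniform bounds. Density and temperature are bounded above and away from zero, while the bulk speed and the $L^2_v$ norm are bounded above. Throughout, $M$ is any list whose bounds $\mu$ satisfies strictly.

**Lemma 1** ([13, Lemma 4]). *There are $L_M,c_M>0$ such that, for $f,\tilde f\in\mathcal X_M$,*
$$|\mathcal M[f]-\mathcal M[\tilde f]|\le L_Me^{-c_M|v|^2}\int(1+|v_*|^2)|f-\tilde f|\,dv_*.$$

Call a weight $w(v)\ge1$ *admissible* if
$$\int(1+|v|^2)^2w^{-2}dv<\infty,\qquad J_w:=\int w^2e^{-2c_M|v|^2}dv<\infty.$$
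An example is $1+\alpha|v|^\beta$ with $\alpha>0$ and $\beta>7/2$. For an approximation $\tilde f$ to the solution $f$, set
$$\mathcal L_{w,ini}=\|w(\tilde f-f)(0)\|^2_{L^2_{x,v}},\qquad \mathcal L_{w,pde}=\Big\|w\Big(D\tilde f-\frac{\mathcal M[\tilde f]-\tilde f}{\mathrm{Kn}}\Big)\Big\|^2_{L^2_{t,x,v}},$$
$$\mathcal L_{w,bc}=\sum_{i=1}^3\big\|v_iw^2(\tilde f|_{x_i=1}-\tilde f|_{x_i=0})\big\|_{L^2}^2.$$

**Theorem 2** ([13, Theorem 5]). *If $w$ is admissible, $f$ solves (2.1), and $f,\tilde f\in\mathcal X_M$, then*
$$\|w(f-\tilde f)(\mathcal T)\|_{L^2_{x,v}}^2\le C_*\big(\mathcal L_{w,ini}+\mathcal L_{w,pde}+\mathcal L_{w,bc}^{1/2}\big), \tag{2.3}$$
*where $C_*$ depends only on $\mathcal T,M,w$ and $\mathrm{Kn}$.*

Let $C_*(\mathrm{Kn})$ be the smallest such constant. Keeping the factor $1/\mathrm{Kn}$ in the Grönwall argument of [13] gives $C_*(\mathrm{Kn})\le\exp(C\mathcal T/\mathrm{Kn})$ for small $\mathrm{Kn}$.

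## 3. Limitations of the Weighted Loss at Small Knudsen Numbers

Let $U(z)=(\cos z,\sin z,0)$. Both of our examples rest on the following theorem, which is proved in Sections 4 and 5.

**Theorem 3 (Instability of the helical flow).** *There are absolute constants $a_0,\kappa,R_0,c,C>0$ and a smooth $6\pi$-periodic vector field $b_0$ with the following property. Suppose that $0<a\le a_0$, $\lambda\in6\pi\mathbb N$, and*
$$\lambda^2\,\mathrm{Kn}\,\mathcal T\le\kappa,\qquad R:=a\lambda\mathcal T\ge R_0. \tag{3.1}$$
*Let $f^\varepsilon$ be the solution of (2.1) with initial datum*
$$\mathcal M\big(1,\ aU(\lambda x_3)+a\varepsilon b_0(\lambda x),\ 3+a^2\big),$$
*and let $f=f^0$.*

1. *For some $\varepsilon\in(0,e^{-cR}]$, the solutions $f$ and $g=f^\varepsilon$ are smooth and positive on $[0,\mathcal T]$ and satisfy*
$$|f-\mu|+|g-\mu|+\lambda^{-1}(|\nabla_xf|+|\nabla_xg|)\le CaG, \tag{3.2}$$
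$$\|(j_g-j_f)(\mathcal T)\|_{L^1_x}\ge ca. \tag{3.3}$$
2. *For every $\varepsilon\in[0,e^{-CR}]$, the solution $f^\varepsilon$ exists on $[0,\mathcal T]$ and $|m_{f^\varepsilon}-m_f|\le ae^{-R}$.*

Split the velocity integral in (3.3) at a large fixed radius. Using (3.2) outside and Cauchy–Schwarz inside, we also obtain, with a smaller $c$,
$$\|(g-f)(\mathcal T)\|_{L^2_{x,v}}\ge ca. \tag{3.4}$$

In the rest of this section, $\mathcal T$ is fixed, $\mathrm{Kn}$ is small, and $\lambda$ is the largest value allowed by the first condition in (3.1). Except in Corollary 7, we fix $a=a(M)$ so small that (3.2) implies the bounds defining $\mathcal X_M$. Then $R\ge c\sqrt{\mathcal T/\mathrm{Kn}}$. The constants in the next two propositions depend only on $M$.

### 3.1. Example 1: Residual in the Initial Condition

**Proposition 4.** *The function $\tilde f^{(1)}=g$ lies in $\mathcal X_M$, has the errors (3.3) and (3.4), and satisfies*
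$$\mathcal L_{w,pde}=\mathcal L_{w,bc}=0,\qquad \mathcal L_{w,ini}\le CJ_w\exp\big(-c\sqrt{\mathcal T/\mathrm{Kn}}\big).$$

*Proof.* The function $g$ is a periodic solution of (2.1). Both initial data are Maxwellians, so Lemma 1 gives $|(g-f)(0)|\le Ca\varepsilon e^{-c_M|v|^2}$. Hence $\mathcal L_{w,ini}\le CJ_wa^2\varepsilon^2$. ∎

### 3.2. Example 2: Residual in the Equation

Take a smooth function $\chi(t)\in[0,1]$ with $\chi(0)=0$, $\chi=1$ for $t\ge\mathrm{Kn}$, and $|\chi'|\le2/\mathrm{Kn}$.

**Proposition 5.** *The function $\tilde f^{(2)}=(1-\chi)f+\chi g$ lies in $\mathcal X_M$, has the errors (3.3) and (3.4), and satisfies*
$$\mathcal L_{w,ini}=\mathcal L_{w,bc}=0,\qquad \mathcal L_{w,pde}\le CJ_w\exp\big(-c\sqrt{\mathcal T/\mathrm{Kn}}\big).$$

*Proof.* The function $\tilde f^{(2)}$ obeys the bound in (3.2) and equals $g$ for $t\ge\mathrm{Kn}$. Its PDE residual is
$$\chi'(g-f)+\mathrm{Kn}^{-1}\big\{\chi(\mathcal M[g]-\mathcal M[f])-(\mathcal M[\tilde f^{(2)}]-\mathcal M[f])\big\},$$
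which vanishes for $t\ge\mathrm{Kn}$. Let $u(t)=\sup_x\int(1+|v|^2)|g-f|\,dv$. Duhamel's formula and Lemma 1 give
$$|g-f|(t)\le L_Me^{-c_M|v|^2}\Big(u(0)+\frac1{\mathrm{Kn}}\int_0^tu\Big).$$
By Grönwall's inequality, $|g-f|\le Ca\varepsilon e^{-c_M|v|^2}$ for $t\le\mathrm{Kn}$. Another use of Lemma 1 yields $\mathcal L_{w,pde}\le CJ_wa^2\varepsilon^2/\mathrm{Kn}$. Decreasing $c$ absorbs the factor $1/\mathrm{Kn}$. ∎

### 3.3. Lower Bounds for the Stability Constant

Since $w\ge1$, inserting either example into (2.3) gives our main conclusion.

**Corollary 6.** *There is $c=c(M)>0$ such that, for every admissible weight and all sufficiently small $\mathrm{Kn}$,*
$$C_*(\mathrm{Kn})\ge\exp\big(c\sqrt{\mathcal T/\mathrm{Kn}}\big).$$

Because Theorem 3 is uniform in $a$, the obstruction persists when the moments are assumed to be equicontinuous.

**Corollary 7.** *Let $\omega$ be a concave nondecreasing modulus of continuity with $\omega(s)/s\to\infty$ as $s\to0$. Restrict (2.3) to pairs $f,\tilde f\in\mathcal X_M$ whose moments have spatial modulus $\omega$ at all times. For small $\mathrm{Kn}$, the best constant is still at least*
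$$\exp\big(c\,\omega(\sqrt{\mathrm{Kn}})/\sqrt{\mathrm{Kn}}\big),\qquad c=c(\mathcal T)>0.$$
*For $\omega(s)=s^\gamma$ with $0<\gamma<1$, this is $\exp(c\,\mathrm{Kn}^{-(1-\gamma)/2})$.*

*Proof.* Take $a=c'\omega(1/\lambda)$, which tends to zero. By (3.2), the moments of $f$ and $g$ have modulus $Ca\min(1,\lambda s)$. For small $c'$ this is at most $\omega(s)$, by concavity and monotonicity. The number $R=c'\mathcal T\lambda\omega(1/\lambda)$ is comparable to $\omega(\sqrt{\mathrm{Kn}})/\sqrt{\mathrm{Kn}}$ and tends to infinity, so (3.1) holds. In Example 1 the squared error is at least $ca^2$, and the loss is at most $CJ_wa^2e^{-2cR}$. ∎

**Remark 1 (On other losses).** The errors in Propositions 4 and 5 do not tend to zero. The examples therefore also exclude Hölder versions of (2.3) with constant $\exp(o(\mathrm{Kn}^{-1/2}))$, even if $w$ depends on $\mathrm{Kn}$ with $\log J_w=o(\mathrm{Kn}^{-1/2})$. In Example 1 the equation holds exactly, so the conservation-law residuals used in [11] vanish too. Each spatial derivative of the initial residual costs only a factor $O(\mathrm{Kn}^{-1/2})$, so spatial Sobolev norms of any fixed order do not help.

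## 4. The Helical Flow and Linear Instability Analysis

### 4.1. Scaling and an Energy Inequality

Multiply time and space by $\lambda$. Equation (2.1) becomes
$$\delta Df=\mathcal M[f]-f,\qquad 0\le t\le t_*,\qquad \delta=\lambda\,\mathrm{Kn},\quad t_*=\lambda\mathcal T.$$
By (3.1), $\delta t_*\le\kappa$ and $at_*=R$. Hence
$$\eta:=a+\delta/a\le a_0+\kappa/R_0$$
can be made as small as we wish. In particular, we may assume $\delta\le a$.

All functions will depend on space only through $(x,z)=(x_1,x_3)$, which ranges over $(\mathbb R/3\pi\mathbb Z)\times(\mathbb R/2\pi\mathbb Z)$ with normalized measure. Vector fields keep three components, and $\|\cdot\|$ is the spatial $L^2$ norm.

The solution of $\delta Dh=Y-h$ with $h(0)=Y(0)$ is
$$\mathcal AY(t,\mathbf x,v)=e^{-t/\delta}Y(0,\mathbf x-tv,v)+\frac1\delta\int_0^te^{-s/\delta}Y(t-s,\mathbf x-sv,v)\,ds.$$
The operator $\mathcal A$ is an average along characteristics and commutes with spatial derivatives. Integration by parts gives
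$$\mathcal AY-Y=-\int_0^te^{-s/\delta}(DY)(t-s,\mathbf x-sv,v)\,ds. \tag{4.1}$$

A solution with Maxwellian initial datum satisfies $g=\mathcal A\mathcal M(m_g)$. Taking moments gives a Volterra equation for $m_g$. For smooth initial moments in the interior of $\mathcal B$, Picard iteration solves it uniquely for as long as $m_g$ stays in that interior. The solution is smooth, because its derivatives satisfy linear Volterra equations. Every distribution or perturbation below has space-time derivatives bounded by polynomials times $e^{-0.45|v|^2}$, which justifies all integrations.

By averaging, $ce^{-0.55|v|^2}\le g\le Ce^{-0.45|v|^2}$. We use the notation
$$\|h\|_g^2=\iint\frac{h^2}{g},\qquad \|h\|_*=\|e^{0.3|v|^2}h\|_{L^2_{x,z,v}},\qquad |m|_s=\|m\|_{H^s}+\|\partial_tm\|_{H^{s-1}},$$
$$[q]_s=\frac1a\sum_{|\beta|\le s}\big(\|\partial^\beta q\|_*+\|D\partial^\beta q\|_*\big),$$
where $\partial^\beta$ is a spatial derivative. We have $\|h\|_g\le C\|h\|_*$, and $\|h\|_g$ controls the $L^2$ norm of every polynomial moment of $h$.

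**Lemma 8 (Energy inequality).** *Let $g$ be a solution as above, and let $h=\mathcal AY$ with $m_h=m_Y$. Define*
$$\psi=\frac{\mathcal M'(m_g)m_h}{\mathcal M[g]},\quad q=Y-\mathcal M[g]\psi,\quad E=\|h-q\|_g^2,\quad d=\|h-q-g\psi\|_g.$$
*Then $m_q=0$, $\|m_h\|+d\le C\sqrt E$, $E(0)\le C\|m_h(0)\|^2$, and*
$$\frac{dE}{dt}+\frac{d^2}\delta\le\frac1\delta\iint(g-\mathcal M[g])\psi^2-2\iint\psi\,Dq+2d\,\|Dq\|_g. \tag{4.2}$$

*Proof.* The function $\psi$ is a linear combination of $1,v,|v|^2$ with coefficients $O(|m_h|)$. Put $\hat h=h-q$. Then $\hat h$ and $\mathcal M[g]\psi$ both have moments $m_h$, and they agree at $t=0$. This gives the first three claims.

Next, $\delta D\hat h=\mathcal M[g]\psi-\hat h-\delta Dq$. With $\varphi=\hat h/g$, the equation for $g$ yields
$$\delta D\frac{\hat h^2}g=-(\mathcal M[g]+g)(\varphi-\psi)^2+(g-\mathcal M[g])\psi^2-2\psi(\hat h-\mathcal M[g]\psi)-2\delta\varphi Dq.$$
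The third term has zero velocity integral. Integrate, and write $\varphi=\psi+(\varphi-\psi)$ in the last term. ∎

### 4.2. The Base Flow

**Lemma 9.** *There is an absolute $\kappa>0$ such that, for small $\eta$, the solution $f$ with datum $\mathcal M(1,aU(z),3+a^2)$ exists on $[0,t_*]$ and satisfies*
$$m_f=(1,A(t)U(z),3+a^2),\qquad a/2\le A\le2a,\qquad |A'|\le C\delta a,$$
$$\delta^{-1}(f-\mathcal M[f])=-A\,v_3(v\cdot U')\mu+O\big((a^2+ae^{-t/\delta})G\big). \tag{4.3}$$

*Proof.* By uniqueness, $f$ depends on space only through $z$ and inherits two symmetries of its datum. The first translates $z$ by any angle and rotates $(v_1,v_2)$ by the same angle. The second is $(z,v_2,v_3)\mapsto(-z,-v_2,-v_3)$. Consequently $j_f=A(t)U(z)$, and density and energy are independent of $z$. Being conserved, they are constant.

Suppose that $|A|\le2a$ up to some time. Then $\partial_zf=\mathcal A\partial_z\mathcal M[f]=O(aG)$, so the momentum equation gives $|A'|\le Ca$. Applying (4.1) to $\partial_z\mathcal M[f]$ now gives $\partial_z(f-\mathcal M[f])=O(\delta aG)$. Since $\int v_3v\,\mathcal M[f]\,dv$ is independent of $z$,
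$$A'U=-\int v_3v\,\partial_z(f-\mathcal M[f])\,dv=O(\delta a).$$
Thus $|A-a|\le C\kappa a\le a/2$ for small $\kappa$, and a continuity argument reaches $t_*$.

Finally, $D\mathcal M[f]=Av_3(v\cdot U')\mu+O(a^2G)$. The leading term changes by $O(asG)$ along a characteristic of duration $s$. Substitution in (4.1) proves (4.3). ∎

Introduce the slow time $\tau=\int_0^tA$, whose final value $\tau_*$ lies in $[R/2,2R]$. For a scalar or $H^{-1}$-valued function $u$, set
$$I_\nu u(\tau)=\Big(\int_0^\tau e^{2\nu(\tau-\tau')}|u(\tau')|^2d\tau'\Big)^{1/2},$$
using the $H^{-1}$ norm in the second case.

### 4.3. The Linearized Euler Operator

Let $\mathcal P_N$ consist of the functions whose $x$-frequencies lie in $\frac23\{-N,\dots,N\}$. Let $V_N$ be the space of divergence-free fields in $\mathcal P_N\cap H^{-1}$. With $\mathbb P$ the Leray projection, which preserves constants, define
$$Lj=-\mathbb P\,\nabla\cdot(U\otimes j+j\otimes U).$$
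This operator is bounded from $H^s$ to $H^{s-1}$. On $V_N$ we have $Lb=-\mathbb P(\cos z\,\partial_xb+b_3U')$, so $L$ is also bounded on $V_N$. The next lemma is classical in substance [8, 17], and we include a proof.

**Lemma 10.** *For $N\ge1$, the spectrum of $L$ on $V_N$ in the open right half-plane is nonempty and independent of $N$. It consists of isolated eigenvalues of finite algebraic multiplicity with smooth eigenfunctions.*

*Proof.* The operator preserves each $x$-frequency $k$. For $k=0$, the component $b_3$ is constant and $L^2=0$.

For $k\ne0$, use the coordinates $(\Omega,b_2)\in H^{-2}\times H^{-1}$, where $\Omega=\partial_zb_1-ikb_3$. Put $K=(k^2-\partial_z^2)^{-1}$, $B=1-K$ and $J=-ik\cos z$. Then $b_3=ikK\Omega$ and
$$L(\Omega,b_2)=(JB\Omega,\ Jb_2+JK\Omega).$$
This is a compact perturbation of multiplication by $J$, whose spectrum is imaginary. By the analytic Fredholm theorem, the spectrum in $\operatorname{Re}\xi>0$ consists of isolated eigenvalues of finite multiplicity. They are exactly the eigenvalues of $JB$ there. Eigenfunctions are smooth, because $\xi-J$ is invertible on every $H^s$ and $K$ gains two derivatives.

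If $|k|\ge4/3$, then $B>0$. An eigenfunction satisfies $\xi\langle\Omega,B\Omega\rangle=\langle JB\Omega,B\Omega\rangle\in i\mathbb R$, which excludes $\operatorname{Re}\xi>0$. Hence only $k=\pm2/3$ contributes.

Let $k=2/3$. Then $Be^{inz}=\beta_ne^{inz}$, with $\beta_0=-5/4$ and $4/13\le\beta_n<1$ for $n\ne0$. Give the mean-zero functions of $z$ the inner product $(u_1,u_2)=\langle Bu_1,u_2\rangle$, and let $Su$ be the mean-zero part of $JBu$. Then $S$ is skew-adjoint. Put $y=J1$. For $\xi>0$, the function
$$\Omega=1-\tfrac54(\xi-S)^{-1}y$$
satisfies the mean-zero part of $JB\Omega=\xi\Omega$. The mean of this equation reads $\xi=\frac54((\xi-S)^{-1}y,y)$. Since $S$ exchanges even and odd Fourier modes, this is equivalent to
$$\Phi(\xi):=\tfrac54\big((\xi^2-S^2)^{-1}y,y\big)=1.$$
The function $\Phi$ is continuous and vanishes at infinity. Moreover, $(y,y)=k^2\beta_1/2$ and $(Sy,Sy)=k^4\beta_1^2\beta_2/8$. By Cauchy–Schwarz,
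$$\liminf_{\xi\downarrow0}\Phi(\xi)\ge\frac54\,\frac{(y,y)^2}{(Sy,Sy)}=\frac5{2\beta_2}>1.$$
Thus a positive eigenvalue exists. ∎

Let $\sigma>0$ be the largest real part of the spectrum. Let $\mathsf P$ be the finite-rank spectral projection on $V_1$ associated with the eigenvalues of real part $\sigma$. Fix $\frac34\sigma<\nu_0<\nu_1<\sigma$ such that the rest of the spectrum has real part less than $\nu_0$.

By the Jordan form, the real range of $\mathsf P$ has an inner product in which $L\ell\cdot\ell\ge\nu_1|\ell|^2$. We take for $b_0$ a nonzero real or imaginary part of an eigenfunction in this range, normalized by $|b_0|=1$.

### 4.4. The Linearized BGK Model

Put $Ph=\mathcal M'(m_f)m_h$, and consider
$$h=\mathcal A(Ph+q),\qquad m_q=0, \tag{4.4}$$
with prescribed $q$ and $m_h(0)$ in $\mathcal P_N$. Taking moments gives a linear Volterra equation. Its solution stays in $\mathcal P_N$, because $f$ is independent of $x$. In this subsection, constants may depend on $N$ and on the parameters $s,\nu$ below, but not on $a,\delta,t_*$.

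Write $m=m_h=(r,j,3p)$ and $b=\mathbb Pj$. The conservation laws are
$$\partial_tr+\nabla\cdot j=0,\qquad \partial_tj+\nabla p=-\nabla\cdot\Pi,\qquad \partial_tp+\tfrac53\nabla\cdot j=-\nabla\cdot\Xi, \tag{4.5}$$
where
$$\Pi=\int\big(v\otimes v-\tfrac13|v|^2\mathrm{Id}\big)h\,dv,\qquad \Xi=\tfrac13\int v(|v|^2-5)h\,dv.$$
The shear feeds energy into $h$ through $\int j_3\,U'\cdot j$. We first show that the acoustic part of this term is essentially a time derivative.

**Lemma 11.** *There is a quadratic form with $|Q(m)|\le C\|m\|^2$ such that every solution of (4.5) in $\mathcal P_N$ satisfies*
$$\Big|\int j_3\,U'\cdot j-\frac d{dt}Q(m)\Big|\le C\|m\|\big(\|b\|_{H^{-1}}+\|\Pi\|+\|\Xi\|\big).$$

*Proof.* Let $\Delta^{-1}$ vanish on constants, and write $j=b+\nabla\phi$ with $\phi=\Delta^{-1}\nabla\cdot j$. By (4.5),
$$\partial_t\Delta^{-1}r=-\phi,\qquad \partial_tb=-\mathbb P\nabla\cdot\Pi,\qquad \partial_t\nabla\phi=-\nabla(p+\Delta^{-1}\nabla\cdot\nabla\cdot\Pi). \tag{4.6}$$
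Define
$$Q=\tfrac35\int p\,U\cdot\nabla\phi-\int(\partial_z\Delta^{-1}r)\,U'\cdot b.$$
The operator $U\cdot\nabla=\cos z\,\partial_x$ is skew on $L^2$ and bounded on each $\mathcal P_N\cap H^s$. Integration by parts gives $\int p\,U\cdot\nabla p=0$ and
$$-\int\Delta\phi\,U\cdot\nabla\phi=\int\partial_z\phi\,U'\cdot\nabla\phi.$$
Therefore
$$\frac{dQ}{dt}=\int\partial_z\phi\,U'\cdot j+O\big(\|m\|(\|\Pi\|+\|\Xi\|)\big).$$
What remains of $\int j_3U'\cdot j$ is $\int b_3U'\cdot j$. Since $\partial_zb_3=-\partial_xb_1$ and the $x$-frequencies are bounded, $\|b_3\|\le C\|b\|_{H^{-1}}$. ∎

We can now compare (4.4) with the Euler dynamics. Set
$$\tilde b=b+A\,L\nabla\Delta^{-1}r\in V_N,\qquad \zeta=\partial_\tau\tilde b-L\tilde b,$$
and note that $\|\tilde b-b\|\le Ca\|m\|$.

**Lemma 12 (Reduction to the Euler operator).** *Fix $N,s\ge1$ and $\nu>0$, and put*
$$\Sigma=e^{\nu\tau}\|m(0)\|_{H^s}+I_\nu\tilde b+I_\nu[q]_s.$$
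*If $\eta$ is small enough, then on $[0,\tau_*]$,*
$$|m|_s\le C(\Sigma+[q]_s),\qquad I_\nu\zeta\le C\sqrt\eta\,\Sigma+CI_\nu[q]_s.$$

*Proof.* **Step 1: the differentiated equations.** For $0\le l\le s$, apply Lemma 8 with $g=f$ to $\partial_z^lh$. Denote the resulting quantities by $\psi_l,q_l,E_l,d_l$. Put $X_l^2=\sum_{i\le l}E_i$ and $X_{-1}=\|b\|_{H^{-1}}$. Then
$$q_l=\sum_{i<l}\binom li\,\partial_z^{l-i}\big(\mathcal M'(m_f)\big)\,\partial_z^im+\partial_z^lq. \tag{4.7}$$
The coefficients in this sum, and their $D$-derivatives, are $O(aG)$. Hence $\|\partial_z^lh\|_f\le C(X_l+[q]_s)$. The conservation laws bound $\partial_t\partial_z^im$ for $i<l$ by the same quantity. It follows that
$$|m|_s\le C(X_s+[q]_s),\qquad \|q_l\|_f+\|Dq_l\|_f\le Ca(X_l+[q]_s). \tag{4.8}$$

Let $\psi_l^0=\mu^{-1}\mathcal M'(m_\mu)\partial_z^lm$. Its coefficients differ from those of $\psi_l$ by $O(a|\partial_z^lm|)$. The integrals defining $\Pi$ and $\Xi$ vanish on $\mu\psi_l^0$. Since $f-\mu=O(aG)$, we obtain
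$$\|\partial_z^l\Pi\|+\|\partial_z^l\Xi\|\le C(d_l+aX_l+a[q]_s). \tag{4.9}$$

**Step 2: the terms of order $aE_l$.** In the first integral in (4.2), use (4.3). In the second, the term $\partial_z^lq$ contributes $O(a\sqrt{E_l}[q]_s)$. The sum in (4.7) has zero moments, so its time derivative contributes nothing. When $v\cdot\nabla$ acts on this sum, the only term with $l$ derivatives in $z$ on $m$ is
$$lA\,v_3\,\mathcal M''(m_f)\big((0,U',0),\partial_z^lm\big).$$
Thus the two integrals in (4.2) add up to
$$-A\int\sum_{n=1}^3\Theta_{3n}U_n'+O\big((a^2+ae^{-t/\delta})E_l+a\sqrt{E_l}(X_{l-1}+[q]_s)\big),$$
where, with $\mathbf e_n$ the coordinate vectors,
$$\Theta_{in}=\int v_i\psi_l^0\Big\{v_n\mu\psi_l^0+2l\,\mathcal M''(m_\mu)\big((0,\mathbf e_n,0),\partial_z^lm\big)\Big\}dv.$$
The matrix $\Theta$ is an $O(3)$-equivariant quadratic function of the two scalars $\partial_z^lr,\partial_z^lp$ and the vector $\partial_z^lj$. It therefore equals $-c_l\,\partial_z^lj\otimes\partial_z^lj$ plus a multiple of the identity, for some real constant $c_l$. Since $U_3'=0$, the leading term is
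$$c_lA\int\partial_z^lj_3\;U'\cdot\partial_z^lj.$$

**Step 3: a modified energy.** Put $\tilde E_l=E_l-c_lAQ(\partial_z^lm)$, which is comparable to $E_l$ for small $a$. Apply Lemma 11 to $\partial_z^lm$, noting that $\|\partial_z^lb\|_{H^{-1}}\le CX_{l-1}$. Together with (4.8), (4.9) and $|A'|\le C\delta a$, this gives
$$\frac{d\tilde E_l}{d\tau}+\frac{d_l^2}{2a\delta}\le C(a+e^{-t/\delta})X_l^2+C\sqrt{E_l}(X_{l-1}+[q]_s)+Cd_l(X_l+[q]_s).$$
The last term is at most $d_l^2/(4a\delta)+Ca\delta(X_l^2+[q]_s^2)$.

Let $\mathcal E=\sum_{l=0}^s\theta^l\tilde E_l$ with $0<\theta<1$. Then $\sum_{l\ge1}\theta^l\sqrt{E_l}X_{l-1}\le C\sqrt\theta\,\mathcal E$, with $C$ independent of $\theta$. Choose $\theta$ small in terms of $\nu$, and then choose $\eta$ small. Young's inequality yields
$$\frac{d\mathcal E}{d\tau}+\frac{d_0^2}{4a\delta}\le(\nu+Ce^{-t/\delta})\mathcal E+C(X_{-1}^2+[q]_s^2).$$
Multiply by $\exp(-2\nu\tau-C\int_0^\tau e^{-t/\delta}d\tau')$ and integrate. Since $\int e^{-t/\delta}d\tau\le2a\delta$, we get
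$$X_s+I_\nu X_s+(a\delta)^{-1/2}I_\nu d_0\le C\big(e^{\nu\tau}\|m(0)\|_{H^s}+I_\nu X_{-1}+I_\nu[q]_s\big).$$
Now $X_{-1}\le\|\tilde b\|_{H^{-1}}+CaX_s$, and the last term can be absorbed on the left. Hence
$$X_s+I_\nu X_s+(a\delta)^{-1/2}I_\nu d_0\le C\Sigma. \tag{4.10}$$
With (4.8), this proves the first claim.

**Step 4: the equation for $\tilde b$.** Decompose
$$h=Ph+(f-\mathcal M[f])\psi_0+(h-q-f\psi_0)+q.$$
Up to a multiple of the identity, the second moment of a Maxwellian with density $\rho$ and momentum $j$ is $j\otimes j/\rho$. Linearizing at $m_f$ shows that, again up to a multiple of the identity,
$$\Pi=A(U\otimes j+j\otimes U)+O_{L^2}(d_0+a^2X_s+a[q]_s).$$
By (4.6), $\partial_tb$ equals $ALj$ up to an error of the same size in $H^{-1}$, and $j=b-\partial_t\nabla\Delta^{-1}r$. The corrector in $\tilde b$ cancels this last time derivative. Using $|A'|\le C\delta a$ and $\|L(\tilde b-b)\|_{H^{-1}}\le CaX_s$, we find
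$$\|\zeta\|_{H^{-1}}\le C(d_0/a+aX_s+[q]_s).$$
By (4.10), $I_\nu(d_0/a)\le C\sqrt{\delta/a}\,\Sigma$ and $aI_\nu X_s\le Ca\Sigma$. This proves the second claim. ∎

**Proposition 13 (Linear instability).** *Fix $N\ge1$ and $s\ge2$, and let $\eta$ be small enough.*

1. *If $m(0)=0$, the solution of (4.4) satisfies $|m|_s\le C([q]_s+I_{5\sigma/4}[q]_s)$.*
2. *If $q=0$ and $m(0)=(0,b_0,0)$, there is a function $Z(\tau)$ such that $Z(0)=1$, $e^{-\nu_0\tau}Z$ is nondecreasing, and*
$$|m|_s\le CZ,\qquad \|j\|_{L^1}\ge cZ.$$

*Proof.* (1) The operator $L$ is bounded on $V_N$ with spectral bound $\sigma$, so $\|e^{\tau L}\|\le Ce^{9\sigma\tau/8}$. Take $\nu=5\sigma/4$. Since $\tilde b(0)=0$, Duhamel's formula and Young's convolution inequality give $I_\nu\tilde b\le CI_\nu\zeta$. By Lemma 12, $\Sigma\le C\sqrt\eta\,\Sigma+CI_\nu[q]_s$. Absorbing the first term proves the claim.

(2) Take $\nu=\nu_0$, and set
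$$\ell=\mathsf P\tilde b,\qquad Z^2=e^{2\nu\tau}+(I_\nu|\ell|)^2.$$
The field $(1-\mathsf P)\tilde b$ vanishes initially, and $L$ has spectral bound less than $\nu$ on the range of $1-\mathsf P$. As in (1), it follows that $\Sigma\le CZ+CI_\nu\zeta$. Lemma 12 then gives
$$|m|_s\le CZ,\qquad I_\nu\zeta\le C\sqrt\eta\,Z.$$
On the other hand, $\partial_\tau\ell=L\ell+\mathsf P\zeta$ implies
$$\partial_\tau|\ell|^2\ge(\nu_0+\nu_1)|\ell|^2-C\|\zeta\|_{H^{-1}}^2.$$
Integrating with the factor $e^{-2\nu\tau}$, we obtain for small $\eta$
$$|\ell|^2\ge e^{2\nu\tau}+(\nu_1-\nu_0)(I_\nu|\ell|)^2-C\eta Z^2\ge cZ^2.$$
Therefore $\|j\|\ge\|\tilde b\|_{H^{-1}}-Ca\|m\|\ge cZ$. Since $\|j\|_{L^\infty}\le C|m|_2\le CZ$, we also have $\|j\|_{L^1}\ge cZ$. ∎

## 5. Nonlinear Instability Analysis

We first compare an exact solution with an approximate one. The growth rate in this comparison may be large, but it does not depend on $N$.

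**Lemma 14 (Comparison).** *For each $K_0$ there is $\Gamma\ge1$ such that the following holds for small $\eta$. Suppose that*
$$\bar f=\mathcal A(\mathcal M(\bar m)-\bar q),\qquad m_{\bar f}=\bar m,\qquad m_{\bar q}=0,\qquad |\bar m-m_\mu|_4\le K_0a.$$
*Let $g$ be a solution with smooth Maxwellian initial datum, and put $y=m_g-\bar m$. If*
$$H(\tau):=\Gamma\big(e^{\Gamma\tau}\|y(0)\|_{H^3}+[\bar q]_3+I_\Gamma[\bar q]_3\big)\le a/2\quad\text{on }[0,\tau_*],$$
*then $g$ exists on this whole interval and $|y|_3\le H$.*

*Proof.* The difference $h=g-\bar f$ equals $\mathcal AY$, where
$$Y=\mathcal M(m_g)-\mathcal M(\bar m)+\bar q,\qquad m_Y=m_h=y.$$
The conservation laws and $h(0)=Y(0)$ give $|y|_3(0)\le C(\|y(0)\|_{H^3}+[\bar q]_3(0))$. This is less than $a$ if $\Gamma$ is large.

Consider an interval on which $|y|_3\le a$. There, Sobolev embedding gives $|m_g-m_\mu|+|\nabla_{t,x,z}m_g|\le Ca$. By (4.1), $|g-\mathcal M[g]|\le C\delta aG$.

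Apply Lemma 8 to $\partial^\beta h$ for $|\beta|\le3$, so that $q_\beta=\partial^\beta Y-\mathcal M'(m_g)\partial^\beta y$. We claim that
$$\|q_\beta\|_*+\|Dq_\beta\|_*\le Ca(|y|_3+[\bar q]_3). \tag{5.1}$$

By the chain rule and Taylor's formula, $q_\beta-\partial^\beta\bar q$ is a sum of products. Each has a coefficient that is smooth in $(\bar m,y)$ with Gaussian bounds as in (2.2), and at least two factors chosen from
$$\partial^\gamma y\quad(|\gamma|\le2),\qquad \partial^\gamma\bar m\quad(1\le|\gamma|\le3).$$
At least one factor comes from $y$, and the total order is at most three. Third derivatives of $y$ are absent because $\mathcal M'(m_g)\partial^\beta y$ has been subtracted.

After applying $D$, the total order is at most four, at most one derivative is in time, and no factor from $y$ has order above three. Estimate factors of order at most one in $L^\infty$, factors of order two in $L^4$, and a factor of higher order in $L^2$. In two dimensions, each factor is then at most $Ca$, and one is at most $C|y|_3$. Hölder's inequality proves (5.1).

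Let $\mathcal E$ be the sum of the energies of the $\partial^\beta h$. The conservation laws and (5.1) give
$$|y|_3\le C\sum_{|\beta|\le3}\|\partial^\beta h\|_g\le C\sqrt{\mathcal E}+Ca(|y|_3+[\bar q]_3).$$
For small $a$, therefore, $|y|_3\le C(\sqrt{\mathcal E}+[\bar q]_3)$. Now (4.2) and (5.1) yield
$$\frac{d\mathcal E}{d\tau}\le C(\mathcal E+[\bar q]_3^2),\qquad \mathcal E(0)\le C\|y(0)\|_{H^3}^2.$$
All constants depend only on $K_0$. For large $\Gamma$, Grönwall's inequality gives $|y|_3\le H\le a/2$. A continuity argument extends $g$, and this bound, to $\tau_*$. ∎

*Proof of Theorem 3.* By Lemma 9, there is an absolute $K_0$ with $|m_f-m_\mu|_4\le(K_0-1)a$. Take $\Gamma$ from Lemma 14, and fix $N\ge2$ with $(N+1)\nu_0>\Gamma$. Then choose $a_0$ and $R_0\ge1$ so that Lemma 14 applies and Proposition 13 applies for $2\le s\le N+3$. All constants below are absolute.

*The approximate solution.* With $Z$ from Proposition 13(2), put $W=Z/Z(\tau_*)\le1$. The monotonicity of $e^{-\nu_0\tau}W$ gives
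$$I_\nu(W^i)\le CW^i\qquad\text{whenever } i\nu_0>\nu. \tag{5.2}$$
Let $h^1$ be the solution in Proposition 13(2) multiplied by $a/Z(\tau_*)$, and let $m^1$ be its moments. Then
$$|m^1|_{N+3}\le CaW,\qquad \|j_{h^1}(\tau_*)\|_{L^1}\ge ca.$$

Following [9], we seek $\bar m=m_f+\sum_{i=1}^N\vartheta^im^i$ with a small constant $\vartheta>0$. Expand in powers of $\vartheta$:
$$\mathcal M(\bar m)=\mathcal M(m_f)+\sum_{i=1}^N\vartheta^i\big(\mathcal M'(m_f)m^i+q^i\big)+\bar q. \tag{5.3}$$
Here $q^1=0$. For $i\ge2$, the function $q^i$ is a linear combination of terms
$$\mathcal M^{(l)}(m_f)(m^{i_1},\dots,m^{i_l}),\qquad l\ge2,\quad i_1+\dots+i_l=i.$$
In particular, $q^i$ and $\bar q$ have zero moments.

For $2\le i\le N$, define $h^i$ successively by (4.4) with source $q^i$ and zero initial moments, and set $m^i=m_{h^i}$. We claim that
$$m^i\in\mathcal P_i,\qquad |m^i|_{N+4-i}\le CaW^i. \tag{5.4}$$
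Suppose this holds for all smaller indices. Then $q^i\in\mathcal P_i$. Since $H^s$ is an algebra for $s\ge2$ and each term has at least two factors, $[q^i]_{N+4-i}\le CaW^i$. Because $i\nu_0>5\sigma/4$, Proposition 13(1) and (5.2) prove (5.4).

The same product estimate, applied to Taylor's remainder in (5.3), gives
$$[\bar q]_3\le Ca(\vartheta W)^{N+1}.$$
By construction, $\bar f=f+\sum_i\vartheta^ih^i$ equals $\mathcal A(\mathcal M(\bar m)-\bar q)$ and has moments $\bar m$. For small $\vartheta$, (5.4) gives $|\bar m-m_\mu|_4\le K_0a$.

*The exact solution.* Let $g$ be the solution with datum $\mathcal M(\bar m(0))$. Then $g=f^\varepsilon$ with
$$\varepsilon=\vartheta/Z(\tau_*)\le e^{-\nu_0\tau_*}\le e^{-\nu_0R/2}.$$
In Lemma 14 we have $y(0)=0$. By (5.2) and the choice of $N$,
$$H\le Ca(\vartheta W)^{N+1}\le a/2$$
for small $\vartheta$. Thus $g$ exists up to $\tau_*$, and
$$\|(j_g-j_f)(\tau_*)\|_{L^1}\ge ca\vartheta-Ca\vartheta^2.$$
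Fixing $\vartheta$ small enough proves (3.3).

The moments of $f$ and $g$ differ from $m_\mu$ by $O(a)$ in $C^1$. The identity $g-\mu=\mathcal A(\mathcal M(m_g)-\mu)$ and its analogue for $f$ give (3.2) after undoing the scaling. This proves part (1).

For part (2), apply Lemma 14 with $\bar f=f$, $\bar q=0$ and $g=f^\varepsilon$. Then $H\le Cae^{2\Gamma R}\varepsilon$. If $\varepsilon\le e^{-C'R}$ with $C'$ large, the lemma applies and gives $|m_{f^\varepsilon}-m_f|\le ae^{-R}$. ∎

## 6. Conclusion

For every admissible weight and small $\mathrm{Kn}$, the best constant in the stability estimate of [13] satisfies
$$\exp\big(c\sqrt{\mathcal T/\mathrm{Kn}}\big)\le C_*(\mathrm{Kn})\le\exp(C\mathcal T/\mathrm{Kn}).$$
The lower bound already arises among smooth positive solutions in an arbitrarily small fixed neighborhood of a global Maxwellian. Bounds on the moments, even together with Hölder continuity, therefore cannot make the loss a reliable error indicator uniformly in the fluid limit.

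Our initial data oscillate at wavelength of order $\sqrt{\mathrm{Kn}\,\mathcal T}$, as the class $\mathcal X_M$ permits. The result does not assert failure for a fixed smooth datum, and it is consistent with the experiments of [13] at $\mathrm{Kn}\ge0.01$. Theorem 3(2) shows that the exponent $1/2$ is exact for our family. We have not determined whether other flows in $\mathcal X_M$ force a larger exponent.
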